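\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\tJ}{\tilde{J}}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}

\title{A Short Proof of the Hide-and-Seek Lower Bounds\\
for Online and Distributed Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
One of $d$ coins has bias $\rho$ and the others are fair. Shamir showed that
an algorithm which keeps only $b$ bits from each joint toss needs
$\Omega(d/(b\rho^2))$ tosses to find the biased coin. This result and its
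variants limit what can be learned with little memory, communication or
feedback. We give a self-contained proof in three short steps: a product
formula for the likelihood of the messages, one pointwise inequality, and one
application of Jensen's inequality. No facts about entropy, mutual
information or statistical distances are used. The same steps handle data
arriving in batches, and the sparse variant follows by a reduction. All three
bounds hold in the original parameter ranges, with better constants.
\end{abstract}

\section{Introduction}

A learning algorithm often has to summarize its data before it knows which
part of the data matters. This happens to a streaming algorithm with a small
memory, to a machine which may send only a short message, and to an online
learner with partial feedback. Shamir \cite{shamir} isolated the difficulty in
the \emph{hide-and-seek} problem: among $d$ independent random signs, find the
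one which has a small bias $\rho$. Without restrictions,
$\Ocal(\log(d)/\rho^2)$ instances are enough. The main theorem of
\cite{shamir} says that $\Omega(d/(b\rho^2))$ are needed if only $b$ bits are
kept from each instance.

The proofs we know of pass through several measures of distance between
distributions. One controls the probability of success, another splits over
the messages, and a third can be compared to the number of bits. Much of the
work lies in converting between them.

In this paper, we bound the probability of success directly. A single
inequality, true for each value of the messages, reduces the problem to
asking how far the messages can move the conditional mean of the data. That
question has a standard one-line answer. We obtain the following:
\begin{itemize}
  \item A proof of the main theorem \cite[Thm.~2]{shamir} which takes less
      than a page (Appendix \ref{app:one}), and needs only Jensen's
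      inequality and elementary bounds on $\log$ and $\cosh$.
  \item The bound for batches of $n$ instances \cite[Thm.~3]{shamir}, by
      changing one definition in that proof.
  \item The bound for sparse instances \cite[Thm.~6]{shamir}, by a reduction
      to the previous item.
\end{itemize}
In \cite{shamir}, each of the three has its own information-theoretic proof.

\subsection*{Related Work}

The original proof \cite{shamir} uses Pinsker's inequality and an averaging
argument to reach relative entropy, and the chain rule to isolate one message.
It then reverses the relative entropy, passes to the $\chi^2$-divergence and
back, and ends with the superadditivity of mutual information. Braverman et
al.\ \cite{bgmnw} treat fully interactive protocols by combining a direct-sum
argument, a strong data processing inequality, and Jayram's cut-and-paste
inequality for the Hellinger distance \cite{jayram}. Their method was
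developed further in \cite{dagan}, and is still in use \cite{asi}. Xu and
Raginsky \cite{xu} approach the hide-and-seek problem through strong data
processing and Fano's inequality.

The works closest to ours replace strong data processing by a geometric fact:
conditioning on a short message cannot move the mean of a sub-Gaussian vector
very far. Han, \"Ozg\"ur and Weissman \cite{how} used this for distributed
estimation, together with the product formula for likelihoods and Fano's
inequality. Acharya et al.\ \cite{acst} apply it to each message, after
passing from total variation to the Hellinger distance and invoking Jayram's
inequality. Barnes and \"Ozg\"ur \cite{barnes} use it to bound the Fisher
information of a whole transcript. These papers address much more general
estimation problems. For ours, the shortest proof we can assemble from them
keeps Pinsker's inequality, the averaging and the chain rule of \cite{shamir},
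compares relative entropy to the $\chi^2$-divergence, and applies the
geometric fact to each message given the past. Our proof replaces the first
four of these ingredients by the product formula and one line, \eqref{eq:key},
and uses the geometric fact once.

Two of our three steps are therefore borrowed. The product formula is the
rectangle property of communication protocols \cite{kn}; Gronemeier
\cite{gronemeier} used it to split a relative entropy over the players, and
\cite{how} also expand its logarithm. The geometric fact is known on the cube
as the level-1 inequality or Chang's lemma (see \cite{imr}), and we prove it
by the usual argument for a maximum of sub-Gaussian variables \cite{massart}.
Our contribution is the pointwise inequality which joins these two steps and
makes the other tools unnecessary, along with the reduction for sparse
instances.

\section{Information-Constrained Protocols}

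Throughout, $\log$ is the natural logarithm and $\be_1,\ldots,\be_d$ is the
standard basis of $\reals^d$. We treat $m\times d$ arrays as vectors, with
Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The
parameters $b,n,m$ are positive integers and $\rho>0$. The model is that of
\cite{shamir}.

\begin{definition}[$(b,n,m)$ Protocol]
The data consists of $m$ independent batches $X^1,\ldots,X^m$, each holding
$n$ i.i.d.\ instances. A $(b,n,m)$ protocol computes $b$-bit messages
\[
W^t=f_t(X^t,W^1,\ldots,W^{t-1}),\qquad t=1,\ldots,m,
\]
and outputs $\tJ=f(W)$, where $W=(W^1,\ldots,W^m)$ is called the transcript.
The functions $f_t,f$ are arbitrary, and may use random coins which are
independent of the data.
\end{definition}

As in \cite{shamir}, a $b$-bit message is one with at most $2^b$ possible
values.\footnote{To allow all strings of length at most $b$, replace $b$ by
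$2b$ in our theorems. They still imply the bounds of \cite{shamir} with the
original $b$ and the original constants.} The definition covers one-pass
algorithms with $b$ bits of memory, and $m$ machines which broadcast $b$ bits
each in turn.

\section{Basic Results}\label{sec:basic}

\begin{definition}[Hide-and-seek Problem]\label{def:dense}
For $j\in\{1,\ldots,d\}$, an instance drawn from $\Pr_j$ is a vector of $d$
independent signs. Coordinate $j$ equals $+1$ with probability
$\frac12+\rho$, and the other coordinates are uniform. The task is to recover
$j$ from i.i.d.\ instances.
\end{definition}

We bound the probability of success on average over $j$, so in particular
each bound holds for some $j$. We start with protocols which see one instance
at a time.

\begin{theorem}\label{thm:one}
Let $d>1$ and $\rho\le 1/4$. Every $(b,1,m)$ protocol for the hide-and-seek
problem satisfies
\[
\frac1d\sum_{j=1}^d{\Pr}_j(\tJ=j)\;\le\;\frac2d+12\,\frac{m\rho^2b}{d}.
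\]
\end{theorem}

A probability which is at most $2/d+x$ is also at most $2/d+\sqrt{x}$, because
$\min\{1,x\}\le\sqrt{x}$. Hence \thmref{thm:one} implies the bound
$3/d+21\sqrt{m\rho^2b/d}$ of \cite[Thm.~2]{shamir}, under the same
hypotheses. For larger batches we have the following.

\begin{theorem}\label{thm:batch}
Let $d>1$ and $\rho\le 1/(4n)$. Every $(b,n,m)$ protocol for the hide-and-seek
problem satisfies
\[
\frac1d\sum_{j=1}^d{\Pr}_j(\tJ=j)\;\le\;\frac2d+24\,mn\rho^2
\min\left\{\frac{2b}{d},\,1\right\}.
\]
\end{theorem}

Since $24\rho^2\min\{2b/d,1\}\le 25\min\{10\rho b/d,\rho^2\}$, this implies in
the same way the bound
\[
\frac3d+5\sqrt{mn\min\left\{\frac{10\rho b}{d},\,\rho^2\right\}}
\]
of \cite[Thm.~3]{shamir}, again under the same hypotheses.

The proofs are in Appendix \ref{app:proofs}, and the idea is as follows. Run
the protocol on unbiased data, and let $L_j$ be the factor by which a bias in
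coordinate $j$ would change the probability of the observed transcript. The
average probability of success is exactly $\E[L_{\tJ}]/d$. A good protocol
must therefore make one of the ratios $L_j$ of order $d$. Two things stand in
its way:
\begin{itemize}
  \item The numbers $L_j-1-\log L_j$ are nonnegative, so one large ratio
      makes their sum large. Each $L_j$ is a product of factors $1+U_{t,j}$,
      one for each batch. When we expand the logarithms and take
      expectations, the linear terms vanish and at most $\E\|U\|^2$ remains.
  \item For $n=1$, the array $U$ is $2\rho$ times the conditional mean of the
      data given the transcript. A transcript of $mb$ bits can only achieve
      $\E\|U\|^2=\Ocal(\rho^2mb)$, which is what revealing $mb$ of the signs
      would give.
\end{itemize}

\section{Applications}

The lower bounds of \cite{shamir} for online learning with partial information
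and for stochastic optimization are reductions to the statements just
recovered, and carry over unchanged. We describe two further consequences.

\subsection{Sparse Instances}

The results of \cite{shamir} on sparse PCA and covariance estimation rest on a
second problem.

\begin{definition}[Sparse Hide-and-seek Problem]\label{def:sparse}
An instance drawn from $\Pr_j$ is $s\be_i$, where $i$ is uniform in
$\{1,\ldots,d\}$. The sign $s$ is uniform if $i\ne j$, and equals $+1$ with
probability $\frac12+\rho$ if $i=j$. The task is again to recover $j$.
\end{definition}

\begin{theorem}\label{thm:sparse}
Let $d>1$ and $\rho\le\min\{\frac1{27},\frac1{9\log d},\frac{d}{14n}\}$. Every
$(b,n,m)$ protocol for the sparse hide-and-seek problem satisfies
\[
\frac1d\sum_{j=1}^d{\Pr}_j(\tJ=j)\;\le\;\frac2d+\frac{2mb}{d}.
\]
\end{theorem}

This implies the bound $3/d+11\sqrt{mb/d}$ of \cite[Thm.~6]{shamir}. The
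proof, in Appendix \ref{app:sparse}, simulates a large batch of sparse
instances from a small batch of dense ones.

\subsection{Interactive Protocols}

Suppose that $m$ machines hold one batch each, and broadcast at most $B$ bits
in total over any number of rounds. The bits sent so far determine who speaks
next, when to stop, and what to output. Once the coins are fixed, there are at
most $2^B$ transcripts. Each of them occurs on a product set
$A_1\times\cdots\times A_m$ of inputs, since every bit imposes a condition on
a single batch. Our proofs use nothing else about the protocol. So for
$\rho\le1/(4n)$, its average probability of success in the hide-and-seek
problem is at most
\[
\frac2d+48\,\frac{n\rho^2B}{d}.
\]
Interactive lower bounds of this kind are due to \cite{bgmnw}. Here they
require no additional argument.

\section{Discussion and Open Questions}

The proof needs two properties of the likelihood ratios of the batches: they
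are bounded away from zero, and they are jointly sub-Gaussian. Relative
entropy is present only implicitly, as the expectation of $L_j-1-\log L_j$.
Working with this expression before taking expectations is what makes
Pinsker's inequality unnecessary, and it also removes the square root from the
bounds.

Shamir conjectured that the bound for batches should depend on $mn\rho^2b/d$,
for all $\rho$ up to order $1/\sqrt n$. \thmref{thm:batch} has this
dependence, but only in the original range $\rho\le1/(4n)$. We do not claim
the rate as new: see \cite{bgmnw,dagan} for closely related bounds which allow
larger biases. Dagan and Shamir \cite{dagan} also treat likelihood ratios
which are merely uncorrelated, as in the detection of correlated coordinates.
We use independence to get the joint sub-Gaussian bound, and it would be
interesting to find an equally short proof in their setting.

\appendix

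\section{Proofs}\label{app:proofs}

\subsection{Auxiliary Inequalities}

We use the familiar bounds $\cosh s\le e^{s^2/2}$ for real $s$, and
$\log y\le\min\{y-1,\,y/2\}$ for $y>0$. We also use
\[
\log(1+u)\ge u-u^2\qquad\text{for } u\ge-\tfrac12 .
\]
This holds because the difference of the two sides vanishes at $0$, and its
derivative $u(1+2u)/(1+u)$ has the sign of $u$ for $u>-\frac12$.

\subsection{Proof of \thmref{thm:one}}\label{app:one}

By averaging over the coins, we may assume that the protocol is deterministic.
Let $\Pr_0$ be the distribution under which all signs are uniform and
independent. All expectations are with respect to $\Pr_0$.

Define the $m\times d$ array $Y$ by $Y_{t,j}=2\rho X^t_j$, and let
$\sigma^2=4\rho^2$. Then $1+Y_{t,j}$ is the likelihood ratio of the batch
$X^t$ under $\Pr_j$ relative to $\Pr_0$, and
\begin{equation}\label{eq:Y}
\E Y=0,\qquad Y_{t,j}\ge-\tfrac12,\qquad
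\E e^{\langle\bv,Y\rangle}\le e^{\sigma^2\|\bv\|^2/2}
\quad\text{for all }\bv\in\reals^{m\times d}.
\end{equation}
Indeed, the last expectation equals $\prod_{t,j}\cosh(2\rho v_{t,j})$. Let
$U=\E[Y\mid W]$, so that $\E U=0$ and $U_{t,j}\ge-\frac12$. Let $L_j$ be the
random variable equal to ${\Pr}_j(W=w)/{\Pr}_0(W=w)$ when $W=w$. As $\Pr_0$
has full support,
\[
\E L_j=1\qquad\text{and}\qquad
\E L_{\tJ}=\sum_w{\Pr}_{f(w)}(W=w)=\sum_{j=1}^d{\Pr}_j(\tJ=j).
\]

\paragraph{Step 1: The product formula.}
We have $W=w$ exactly when each batch $X^t$ lies in the set
$A_t=\{x:f_t(x,w^1,\ldots,w^{t-1})=w^t\}$. The batches are independent, so on
this event
\begin{equation}\label{eq:product}
L_j=\prod_{t=1}^m\frac{{\Pr}_j(X^t\in A_t)}{{\Pr}_0(X^t\in A_t)}
=\prod_{t=1}^m\E\left[1+Y_{t,j}\mid X^t\in A_t\right]
=\prod_{t=1}^m(1+U_{t,j}).
\end{equation}

\paragraph{Step 2: The pointwise inequality.}
For every transcript,
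\begin{equation}\label{eq:key}
\frac{L_{\tJ}}{2}-1\;\le\;\sum_{j}\left(L_j-1-\log L_j\right)
\;\le\;\sum_{j}(L_j-1)-\sum_{t,j}U_{t,j}+\|U\|^2 .
\end{equation}
The first inequality holds because all terms of the middle sum are
nonnegative, and the term $j=\tJ$ is at least $L_{\tJ}/2-1$. The second is
\eqref{eq:product} together with $\log(1+u)\ge u-u^2$. The two sums on the
right have mean zero, so
\begin{equation}\label{eq:success}
\sum_{j=1}^d{\Pr}_j(\tJ=j)\;\le\;2+2\,\E\|U\|^2 .
\end{equation}

\paragraph{Step 3: Counting transcripts.}
Conditioning on $W$ gives $\E\langle U,Y\rangle=\E\|U\|^2$. Let $\bu$ range
over the values of $U$, of which there are at most $2^{mb}$. By Jensen's
inequality, and then \eqref{eq:Y} with $\bv=\bu/\sigma^2$,
\begin{equation}\label{eq:count}
\exp\left(\frac{\E\|U\|^2}{2\sigma^2}\right)
\le\E\exp\left(\frac{2\langle U,Y\rangle-\|U\|^2}{2\sigma^2}\right)
\le\sum_{\bu}\E\exp\left(\frac{2\langle\bu,Y\rangle-\|\bu\|^2}{2\sigma^2}\right)
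\le2^{mb}.
\end{equation}
Thus $\E\|U\|^2\le2\sigma^2mb\log2\le6m\rho^2b$. Substituting into
\eqref{eq:success} and dividing by $d$ proves the theorem.\qed

\subsection{Proof of \thmref{thm:batch}}

Let $x_1,\ldots,x_n$ be the signs in coordinate $j$ of batch $t$. The
likelihood ratio of that batch under $\Pr_j$ relative to $\Pr_0$ is now
\[
1+Y_{t,j}=\prod_{i=1}^n(1+2\rho x_i).
\]
We check \eqref{eq:Y} with $\sigma^2=12n\rho^2$, by Azuma's argument
\cite{azuma}. First, $1+Y_{t,j}\ge(1-2\rho)^n\ge1-2n\rho\ge\frac12$. Next,
telescoping the product gives
\[
Y_{t,j}=\sum_{i=1}^nc_ix_i,\qquad c_i=2\rho\prod_{l<i}(1+2\rho x_l),\qquad
c_i^2\le4\rho^2e^{4n\rho}\le12\rho^2 .
\]
Each $c_i$ depends only on $x_1,\ldots,x_{i-1}$. The terms are therefore
centered and orthogonal, so $\E Y_{t,j}=0$ and $\E Y_{t,j}^2\le\sigma^2$. For
real $v$, average $e^{vY_{t,j}}$ over $x_n,x_{n-1},\ldots,x_1$ in turn, each
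time using $\cosh(vc_i)\le e^{6\rho^2v^2}$. This gives
$\E e^{vY_{t,j}}\le e^{\sigma^2v^2/2}$. The entries of $Y$ are independent
under $\Pr_0$, so \eqref{eq:Y} follows.

Steps 1--3 now apply word for word. They give \eqref{eq:success} and
$\E\|U\|^2\le2\sigma^2mb$. Since $U$ is a conditional expectation of $Y$, we
also have $\E\|U\|^2\le\E\|Y\|^2\le\sigma^2md$. Hence
\[
\sum_{j=1}^d{\Pr}_j(\tJ=j)\le2+24\,mn\rho^2\min\{2b,d\},
\]
and it remains to divide by $d$.\qed

\subsection{Proof of \thmref{thm:sparse}}\label{app:sparse}

Let $k=\lfloor1/(4\rho)\rfloor$. We turn a batch of $k$ dense instances
(Definition \ref{def:dense}) into a batch of $n$ sparse ones. Draw $n$
independent uniform indices from $\{1,\ldots,d\}$. At the $r$-th occurrence of
an index $i$, output $s\be_i$, where $s$ is coordinate $i$ of the $r$-th dense
instance if $r\le k$, and a fresh uniform sign otherwise. Running the given
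protocol on these batches is a randomized $(b,k,m)$ protocol for the dense
problem. By \thmref{thm:batch}, its average probability of success is at most
\[
\frac2d+\frac{48mk\rho^2b}{d}\;\le\;\frac2d+\frac{12\rho\,mb}{d}
\;\le\;\frac2d+\frac{mb}{d}.
\]

Suppose the biased coordinate is $j$. If the fresh signs for index $j$ had
bias $\rho$, the simulated batches would have exactly the distribution in
Definition \ref{def:sparse}. So simulated and true batches can be coupled to
agree, unless $j$ is drawn more than $k$ times in some batch. The number $K$
of such draws in one batch is binomial with parameters $n$ and $1/d$, so
$\E3^K=(1+2/d)^n\le e^{2n/d}$. By Markov's inequality and the assumptions
$n/d\le1/(14\rho)$ and $\rho\le1/(9\log d)$,
\[
\Pr(K>k)=\Pr\left(K>\frac1{4\rho}\right)
\le\exp\left(\frac1{7\rho}-\frac{\log3}{4\rho}\right)
\le\exp\left(-\frac1{9\rho}\right)\le\frac1d .
\]
By a union bound over the $m$ batches, passing from simulated to true data
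changes the probability of success by at most $m/d\le mb/d$. Adding this to
the bound above proves the theorem.\qed

\end{document}
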